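# Enclosing All Possible Ridge Models: From Soundness to Near-Optimal Tightness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Feng, Glavic and Salimi showed how to enclose all ridge regression models that can be trained on a zonotope of possible datasets. Their theorem guarantees soundness only, and their algorithm can take exponential time when regularization is weak. For any fixed number of features, we give a sound and provably tight algorithm that runs in expected polynomial time on every zonotope and for every positive regularization coefficient. Up to an arbitrarily small relative error, each prediction interval lies within the true range obtained by multiplying the uncertainty radius by $O(\sqrt{\log m})$, where $m$ is the number of error symbols. If different rows vary independently, no enlargement is needed, and the algorithm is a deterministic fully polynomial approximation scheme. For general zonotopes, under standard complexity assumptions, the exponent $1/2$ is optimal and the running time cannot also be polynomial in the number of features.

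## 1 Introduction

This paper studies how accurately one can compute the set of linear models that an uncertain training dataset allows. Under possible world semantics, each way of resolving the uncertainty gives a dataset, and each dataset gives a model. A robustness certificate must cover all of these models, and it is informative only if it covers little else.

Zhu et al. [1] describe the possible datasets by a zonotope with $m$ error symbols. Their main result, Theorem 4.2, states that their algorithm ZORRO returns a zonotope containing every optimal ridge model. It does not bound the size of this zonotope. Moreover, ZORRO uses its closed form only when the regularization coefficient reaches a data-dependent threshold. Below that threshold it subdivides the range of every error symbol, which creates exponentially many subproblems. We keep their input model and their soundness guarantee, and add bounds on both tightness and running time.

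**Contributions.** Fix the number $d$ of features, and let the regularization coefficient $\lambda>0$ be arbitrary.

1. For every zonotope, we compute in expected polynomial time a sound enclosure that is tight up to an $O(\sqrt{\log m})$ enlargement of the uncertainty radius and a relative error $\varepsilon$ (Thm. 4.3(a)). The enlargement does not depend on $d$, $\lambda$, the sample size or the conditioning. ZORRO needs an enlargement of order at least $m^{1/4}$, even for $d=1$ (Prop. 2.2).
2. If each error symbol occurs in only one row, all prediction intervals are within relative error $\varepsilon$ of the true ranges. The algorithm is then deterministic and polynomial in the input length and $1/\varepsilon$ (Thm. 4.3(b)). This covers the abstractions of measurement errors, missing values and uncertain labels in [1].
3. An enlargement of $(\log m)^{1/2-\gamma}$ is quasi-NP-hard to achieve, even for $d=1$. If $d$ is part of the input, every enlargement is NP-hard to achieve (Thms. 5.1 and 5.2).

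**Related Work.** The closest work is [1]. Meyer et al. [2] compute exact prediction ranges when only labels are uncertain. Interval least squares has both intractability results [4] and enclosure methods [5]. Li [3] certifies the retraining regret of a fixed ridge model on interval data to additive accuracy, with a search cost that depends on radius and curvature bounds. Our error is relative to the prediction range, our running time depends on the data only through their bit length, and errors may be correlated.

Measuring conservativeness by an enlargement of the uncertainty set comes from robust optimization. Ben-Tal, Nemirovski and Roos [6] obtain a square-root-logarithmic factor for a convex quadratic constraint, and we use the underlying semidefinite bound [7] as a subroutine. A ridge model is a rational function of several quadratic polynomials, so these results do not apply to it directly. Algorithms for a fixed number of quadratic constraints [8] cannot accommodate the $2m$ inequalities of the cube.

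Several other ingredients adapt known ideas:

- Sec. 3 is in the spirit of entropy bounds for semialgebraic sets [9].
- Lem. C.3 uses successive orthogonalization as in [10], and plays the role of a regularity lemma for polynomials [11].
- Lem. C.4 is a variant of global correlation rounding [12].
- App. D uses the lifting and merging of coresets [13], and Alg. 1 maintains a barycentric spanner [14].
- Thm. 5.1 encodes labels by Rademacher sums as in [15]. Minzer and Zheng [16] prove an analogous hardness result for Boolean quadratic programming.

## 2 Notation, Problem Formulation and Background

### 2.1 Possible Models of an Abstract Dataset

An abstract dataset is an affine map
$$Z(e)=[X(e)\;\;y(e)]=Z_0+\sum_{i=1}^m e_iZ_i\in\mathbb R^{n\times(d+1)}$$
with rational coefficients. Its possible worlds are given by $e\in B=[-1,1]^m$. It is *row-independent* if each $e_i$ occurs in only one row. For rational $\lambda>0$, put
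$$H(e)=X(e)^TX(e)+n\lambda I,\qquad w(e)=H(e)^{-1}X(e)^Ty(e),\qquad G(e)=Z(e)^TZ(e).$$
Thus $w(e)$ is the optimal ridge model in world $e$.

For $\alpha\ge1$ let $W_\alpha=w(\alpha B)$. For a test point $x$, let $V_\alpha(x)=\{x^Tw:w\in W_\alpha\}$, an interval whose length we write as $|V_\alpha(x)|$. Then $W_1$ is the set of possible models and $V_1(x)$ is the viable prediction range. Any superset of $W_1$ is sound in the sense of [1].

Let $N$ be the bit length of the input, and put $a=\lceil\sqrt{\ln(2m)}\,\rceil$. We write $\|g\|_S=\sup_S|g|$, and $|g|_1$ for the sum of the absolute values of the coefficients of a polynomial $g$. Unmarked norms are Euclidean or Frobenius. Constants $C$ and polynomials $\mathrm{poly}(\cdot)$ depend only on $d$ and may change between occurrences.

### 2.2 Tight Enclosures

**Definition 2.1 (Tight Enclosure).** An *$(\alpha,\varepsilon)$-enclosure* consists of a finite set $S\subseteq\alpha B$ and a zonotope $\mathcal Z\subseteq\mathbb R^d$ centered at $0$ such that
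$$W_1\subseteq w(S)+\mathcal Z,\qquad \mathcal Z\subseteq\varepsilon\,\mathrm{conv}\big(w(S)-w(S)\big).$$

The enclosure is a union of small zonotopes, each centered at a model that is actually trained in a world of $\alpha B$. Let $\hat V(x)$ be the smallest interval containing $x^T(w(S)+\mathcal Z)$. For all $x$ simultaneously,
$$V_1(x)\ \subseteq\ \hat V(x)\ \subseteq\ V_\alpha(x)+\varepsilon\,|V_\alpha(x)|\cdot[-1,1].\tag{1}$$

**Proposition 2.2.** There are inputs with $d=1$ on which ZORRO does not split, and on which its interval satisfies (1) with $\varepsilon\le1$ only if $\alpha=\Omega(m^{1/4})$.

All proofs are in the appendix.

## 3 Removing the Dependence on Conditioning

The matrix $H(e)$ can be exponentially close to singular, and the nearly singular direction can vary with $e$. We therefore restrict attention to convex sets of worlds, called *patches*, on which one preconditioner controls $H$.

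Fix $x_1,\dots,x_d\in\mathbb Q^d$ and put $f_j(e)=x_j^T(w(e)-w(0))$. For $T\in\mathbb R^{d\times d}$ define
$$\nu_T(e)^2=\mathrm{tr}\big(T^TH(e)T\big),\qquad \Delta_T(e)=\det\big(T^TH(e)T\big),\qquad F_{j,T}=\Delta_Tf_j.$$
By Cramer's rule, $\Delta_T$ and $F_{j,T}$ are polynomials of degree at most $d$ in the entries of $G(e)$. The AM–GM inequality gives
$$0\le\Delta_T\le(\nu_T^2/d)^d.\tag{2}$$
The patch of $T$ is
$$K_T=\begin{cases}\{e\in2B:\ \nu_T(e)^2\le4d\}&\text{in general},\\ \{e\in B:\ X(e)T\in[-2,2]^{n\times d},\ n\lambda\|T\|^2\le4d\}&\text{for row-independent data}.\end{cases}$$

Polynomially many patches need not cover $B$. They do, however, contain a substitute for every world.

**Proposition 3.1.** Given $\eta\in(0,1)$, one can compute a finite set $\mathcal T$ of rational matrices with the following property. For every $e^*\in B$ there are $T\in\mathcal T$ and $e\in K_T$ with $\Delta_T(e)\ge\frac12$ and
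$$|f_j(e)-f_j(e^*)|\le\eta\big(\|F_{j,T}\|_{K_T}+\|f_j\|_B\big)\quad\text{for all }j.$$
The time is polynomial in $N$, $1/\eta$ and the bit length of the $x_j$.

## 4 Efficient Tight Approximation of Possible Models

### 4.1 Covering a Patch

Cancellation can make a prediction range far smaller than the variation of $G$. An entrywise approximation of $G$ is therefore insufficient, and we measure the error of each polynomial against its own size.

**Definition 4.1 (Cover).** A finite set $S$ is an *$\eta$-cover* of $K$ if for every $e\in K$ there is $e'\in S$ such that
$$|P(G(e))-P(G(e'))|\le\eta\,\|P\circ G\|_S$$
for all polynomials $P$ of degree at most $d$.

**Proposition 4.2.** Let $T$ be rational and $\eta\in(0,1)$.

(a) In general, one can compute an $\eta$-cover $S_T\subseteq18aB$ of $K_T$ on which $\Delta_T\le(100d)^d$. The expected time is polynomial for fixed $d$ and $\eta$.

(b) For row-independent data, one can compute an $\eta$-cover $S_T\subseteq B$ of $K_T$ on which $\Delta_T\le(4n+4)^d$. The algorithm is deterministic and, for fixed $d$, polynomial in its input length and $1/\eta$.

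For (a), we write $G$ as a function of boundedly many linear and quadratic forms. These are chosen so that the coefficients of every $P\circ G$ are bounded in terms of its values at explicit worlds. We then round a semidefinite relaxation while nearly preserving these forms. For (b), we use dynamic programming over the rows.

### 4.2 Constructing the Enclosure

The algorithm searches for a basis adapted to the set of models, and applies the two propositions to the coordinates in that basis. Below, $\Lambda$ is the bound on $\Delta_T$ from Prop. 4.2, and $p$ is a polynomial number of bits specified in App. E.

**Algorithm 1 (Tight Abstract Learning).** Set $\delta=\varepsilon/(3d)$, $\eta=\delta/(20\Lambda)$ and $k=0$. Maintain linearly independent vectors $u_j=w(e^j)-w(0)$ for $j\le k$.

1. Complete $u_1,\dots,u_k$ to a basis with standard unit vectors. Let $x_1,\dots,x_d$ be the dual basis.
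2. Compute $\mathcal T$ and $S=\bigcup_{T\in\mathcal T}S_T$. Round the points of $S$ toward zero to multiples of $2^{-p}$.
3. If $f_j(e)\ne0$ for some $e\in S$ and $j>k$, increase $k$, set $e^k=e$, and go to step 1.
4. If $|f_j(e)|>2$ for some $e\in S$ and $j\le k$, set $e^j=e$ and go to step 1.
5. Keep one point of $S$ in each occupied grid cell of side $\delta$ in the coordinates $f_1,\dots,f_k$. Add $0,e^1,\dots,e^k$. Return $S$ and $\mathcal Z=\frac\varepsilon d\sum_{j\le k}[-1,1]u_j$.

**Theorem 4.3 (Soundness, Tightness and Efficiency).** For every abstract dataset, every $\lambda>0$ and every rational $\varepsilon\in(0,1]$, Alg. 1 returns an $(\alpha,\varepsilon)$-enclosure with $|S|\le C\varepsilon^{-d}$. In particular, (1) holds for all test points. The value of $\alpha$ and the running time are as follows.

(a) In general, $\alpha=18\lceil\sqrt{\ln(2m)}\,\rceil$. The output is always correct, and the expected time is polynomial in $N$ for fixed $d$ and $\varepsilon$.

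(b) For row-independent data, $\alpha=1$. The algorithm is deterministic and polynomial in $N$ and $1/\varepsilon$ for fixed $d$.

In both cases, the single zonotope $w(0)+3\sum_{j\le k}[-1,1]u_j$ also contains $W_1$, and its prediction interval at any $x$ has length at most $6d\,|V_\alpha(x)|$.

## 5 Lower Bounds

Both bounds hold for one test point and $\varepsilon=1$.

**Theorem 5.1.** Let $0<\gamma<\frac12$. Suppose that an algorithm with expected polynomial running time always returns an interval satisfying (1) for $d=1$ and $\alpha=(\ln m)^{1/2-\gamma}$, whenever $m\ge3$. Then $\mathrm{NP}\subseteq\mathrm{ZPTIME}(2^{\mathrm{polylog}\,n})$.

**Theorem 5.2.** If $d$ is part of the input, computing an interval satisfying (1) is NP-hard, even when $\alpha B$ is replaced by $\mathbb R^m$.

## 6 Conclusions, Limitations and Broader Impacts

With a fixed number of features, sound certificates for ridge regression can be both efficient and tight at every positive regularization. Correlated errors cost a factor $(\log m)^{1/2\pm o(1)}$ in the uncertainty radius, while independent rows require no enlargement. A wide interval also comes with explicit datasets that account for its width, which makes a failed certificate interpretable.

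The exponents in the running time grow quickly with $d$, and in Thm. 4.3(a) also with $1/\varepsilon$. We have not implemented the algorithm, and we do not treat $\lambda=0$. When ZORRO's closed form applies, it is much faster, retains the error symbols of the data, and may be narrower on particular inputs. Intersecting its intervals with ours preserves (1).

## A Standard Tools

**(T1) Sample points.** Given nonzero rational polynomials in a fixed number of variables, one can find a rational point in every connected component of the set where none of them vanishes. The time is polynomial in their number, degrees and bit length [17].

**(T2) Convex optimization.** Convex quadratic programs can be solved exactly in polynomial time [18]. Consider a set defined by rational linear matrix inequalities, with given inner and outer balls of polynomial bit length. A convex quadratic can be minimized over it to additive error $\delta$, at a feasible rational point, in time polynomial in the input length and $\log(1/\delta)$ [19].

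**(T3) Rational factorization.** A rational positive semidefinite matrix can be written in polynomial time as $LL^T$, with $L$ rational and rectangular. Start from an $LDL^T$ factorization. Each pivot $u/v=uv/v^2$ is a sum of polynomially many rational squares, by the binary expansion of $uv$.

**(T4) Coefficient bounds.** On polynomials of bounded degree in a bounded number of variables, all norms are equivalent. Now let $g$ have degree at most $2d$ in $k$ variables, and let $U\subseteq[-3,3]^k$ contain an axis-parallel cube of side $1/k$. Then
$$|g|_1\le\mathrm{poly}(k)\,\|g\|_U.$$
To see this, rescale the cube to $[-1,1]^k$. Each coefficient survives when all but at most $2d$ suitable variables are set to zero, so it is at most $C\|g\|_U$. Summing the coefficients and undoing the rescaling costs a factor $\mathrm{poly}(k)$.

Throughout, $\xi$ denotes a vector of independent uniform signs.

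## B Constructing the Patches

**Lemma B.1.** Suppose we are given finitely many polynomials $g_T(z)$ of degree at most $2d$, whose coefficients are rational functions of $T$. Suppose we are also given a list $\mathcal G$ of nonzero polynomials in $T$, a number $\delta\in(0,1)$ and an integer $p\ge1$. In time polynomial in the input length, the degrees, $p$ and $1/\delta$, one can compute a set $\mathcal T$ of rational matrices with the following property.

Let $T^*$ lie outside a certain proper algebraic set, and suppose all $|g_{T^*}|_1\le2^p$. Then some $T\in\mathcal T$ gives the members of $\mathcal G$ the same signs as $T^*$ does, and satisfies, for all the given $g$,
$$|g_T-g_{T^*}|_1\le\delta\min\big(|g_T|_1,|g_{T^*}|_1\big)+2^{-p}.$$

*Proof.* Let $J$ be the total number of coefficients. Take as thresholds $0$ and $\pm(1+\delta)^i2^{-p}/J$ for $i=0,1,\dots$, until $2^p$ is exceeded. Apply (T1) to $\mathcal G$, to all denominators, and to the numerators of $c-t$ for every nonconstant coefficient $c$ and every threshold $t$. Let $T$ be the sample point in the component of $T^*$. Each nonconstant coefficient lies between the same two consecutive thresholds at $T$ and at $T^*$. Summing the differences proves the claim. ∎

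**Proof of Prop. 3.1.** Here $\mathrm{poly}$ may also depend on the bit length of the $x_j$.

If $f_j\not\equiv0$, then $f_j\det H$ is a nonzero polynomial of degree at most $2d$. It is therefore nonzero at some point of $B\cap\frac1d\mathbb Z^m$, where $f_j$ takes a value of polynomial bit length. Since also $H\succeq n\lambda I$,
$$2^{-\mathrm{poly}}\le\|f_j\|_B\le\|f_j\|_{2B}\le2^{\mathrm{poly}}.\tag{3}$$
For indices with $f_j\equiv0$ there is nothing to prove.

*General data.* For $z=(z',z'')\in\mathbb R^m\times\mathbb R^{n\times d}$, let
$$\psi_T(z)=\arg\min_e\ \|e-z'\|^2+\|X(e)T-z''\|^2.$$
This map is affine in $z$. Its coefficients are rational functions of the $d^2$ entries of $T$, computable in polynomial time by Cramer's rule. The map $z\mapsto(\psi_T(z),X(\psi_T(z))T)$ is the orthogonal projection onto an affine subspace. Since $\nu_T^2=\|XT\|^2+n\lambda\|T\|^2$, both $\psi_T$ and $\nu_T\circ\psi_T$ are $1$-Lipschitz.

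Apply Lem. B.1 to the coordinates of $\psi_T$ and to $\nu_T^2\circ\psi_T$, $\Delta_T\circ\psi_T$ and $F_{j,T}\circ\psi_T$. Take $\delta=\eta/\mathrm{poly}$ small enough and $p=\mathrm{poly}+\lceil\log_2(1/\eta)\rceil$ large enough for the estimates below.

Given $e^*\in B$, choose $T^*$ outside the exceptional set and so close to $H(e^*)^{-1/2}$ that
$$T^{*T}H(e^*)T^*\preceq1.21\,I,\qquad\Delta_{T^*}(e^*)\ge0.9.\tag{4}$$
Put $z^*=(e^*,X(e^*)T^*)$. Then $\|z^*\|_\infty\le2$ and $\psi_{T^*}(z^*)=e^*$.

Let $U$ be the ball of radius $\frac12$ around $z^*$. The Lipschitz bounds give $\psi_{T^*}(U)\subseteq K_{T^*}$. By (2), (3) and (T4), the polynomials $F_{j,T^*}\circ\psi_{T^*}$ have coefficient norm at most $2^p$. The other listed polynomials have coefficient norm at most $\mathrm{poly}$ at $T^*$.

Take $T$ from Lem. B.1 and put $e=\psi_T(z^*)$. Every polynomial $g$ of degree at most $2d$ satisfies $|g(z^*)|\le4^d|g|_1$. Hence $\|e\|_\infty\le\frac32$, $\nu_T(e)\le\frac32\sqrt d$, and
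$$|\Delta_T(e)-\Delta_{T^*}(e^*)|\le\eta/8.\tag{5}$$
The Lipschitz bounds now give $\psi_T(U)\subseteq K_T$. By (T4), $|F_{j,T}\circ\psi_T|_1\le\mathrm{poly}\cdot\|F_{j,T}\|_{K_T}$. Using Lem. B.1 again, and the lower bound in (3) to absorb $2^{-p}$, we obtain
$$|F_{j,T}(e)-F_{j,T^*}(e^*)|\le\tfrac\eta8\big(\|F_{j,T}\|_{K_T}+\|f_j\|_B\big).\tag{6}$$
Both determinants in (5) are at least $\frac12$. The claim follows from (5), (6) and the identity
$$\frac F\Delta-\frac{F^*}{\Delta^*}=\frac{F-F^*}{\Delta^*}+\frac{F\,(\Delta^*-\Delta)}{\Delta\Delta^*}.$$

*Row-independent data.* The rows range independently over zonotopes $R_i\subseteq\mathbb R^{d+1}$. For fixed $d$, inequality descriptions of these are computable in polynomial time. Put
$$R_i(T)=\{(x,y)\in R_i:\|T^Tx\|_\infty\le2\}.$$
Any $d+1$ of its inequalities whose determinant is not identically zero define a candidate vertex, which is a rational function of $T$. Let $\mathcal G$ consist of these determinants and the nonzero numerators of the slacks of all inequalities at all candidates. Where no member of $\mathcal G$ vanishes, the signs determine which candidates are feasible, and $R_i(T)$ is the convex hull of those candidates.

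List the realized sign patterns by (T1). Consider a pattern in which every row $i$ has at least one feasible candidate, and call these $v_{i0},v_{i1},\dots$. Let $\psi_T(z)$ be the dataset with rows $v_{i0}+\sum_{l\ge1}z_{il}(v_{il}-v_{i0})$, and let
$$U=\Big\{z\ge0:\ \sum_lz_{il}\le1\text{ for all }i\Big\}.$$
For $T$ with this pattern and $n\lambda\|T\|^2\le4d$, we have $\psi_T(U)=Z(K_T)$. The functions $\Delta_T$ and $F_{j,T}$ depend only on the dataset. Apply Lem. B.1, with $\mathcal G$, to $n\lambda\|T\|^2$, $\Delta_T\circ\psi_T$ and $F_{j,T}\circ\psi_T$. Let $\mathcal T$ be the union of the outputs over all patterns.

Choose $T^*$ satisfying (4) outside all exceptional sets. Then $e^*\in K_{T^*}$, so $Z(e^*)=\psi_{T^*}(z^*)$ for some $z^*\in U$. By (2), $\Delta_{T^*}\le(4n+4)^d$ on $K_{T^*}$. Thus (T4) gives the same kind of coefficient bounds as before.

The matrix $T$ from Lem. B.1 has the same pattern and satisfies $n\lambda\|T\|^2\le4d$. Choose $e\in K_T$ with $Z(e)=\psi_T(z^*)$. Since $\psi_T(U)=Z(K_T)$, estimates (5) and (6) follow as before, and so does the claim. ∎

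## C Covers for General Zonotopes

Minimize $\nu_T^2$ over $2B$ by (T2), obtaining $e_0$. If $e_0\notin K_T$, the patch is empty and we return the empty set. Otherwise put $Ah=(X(h)-X(0))T/d$ and $q(h)=G(e_0+4h)$, and define
$$\mathcal C=\{h\in B:\|Ah\|\le1\},\qquad\mathcal C^+=\{h\in4aB:\|Ah\|\le2\}.$$
The triangle inequality gives $K_T\subseteq e_0+4\mathcal C$. It also gives $e_0+4\mathcal C^+\subseteq18aB$, and $\nu_T\le10d$ on $e_0+4\mathcal C^+$. By (2), $\Delta_T\le(100d)^d$ there. It therefore suffices to cover $\mathcal C$ by points of $\mathcal C^+$, with $q$ in place of $G$.

Write $q(h)=q(0)+\ell(h)+Q(h,h)$, where $\ell$ is linear and $Q$ is symmetric bilinear. Both take values in $\mathbb R^r$ with $r=(d+1)^2$. We abbreviate $Q(h,h)$ to $Q(h)$.

### C.1 Bounding One Form

The following is a constructive version of the bound in [7].

**Lemma C.1.** Given a rational subspace $E\subseteq\mathbb R^m$ and rational quadratic forms $g$ and $M$, with $M$ positive definite, one can find in expected polynomial time a vector $v\in E$ and weights $p_i\ge0$ with $\sum p_i\le1$ such that $M(v)\le1$, $\|v\|_\infty\le a$, and
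$$|g(h)|\le2^{14}\,|g(v)|\Big(M(h)+\sum_ip_ih_i^2\Big)\quad\text{for all }h\in E.$$

*Proof.* If $g$ vanishes on $E$, take $v=0$ and $p=0$. Otherwise let $\sigma$ be the maximum of $|\langle g,\Sigma\rangle|$ over $\Sigma\succeq0$ with range in $E$, $\Sigma_{ii}\le1$ and $\langle M,\Sigma\rangle\le1$. Then $\log(1/\sigma)$ is at most polynomial in the input length.

In coordinates on $E$, the programs for $g$ and $-g$ and their duals are strictly feasible. Solve them to accuracy $\sigma/2$ by (T2), and add the two dual solutions. This gives a feasible $\Sigma$ with $\sigma':=|\langle g,\Sigma\rangle|\ge\sigma/2$, and weights as in the statement with
$$|g(h)|\le8\sigma'\Big(M(h)+\sum_ip_ih_i^2\Big)\quad\text{on }E.$$

Write $\Sigma=LL^T$ and $Y=g(L\xi)$. Bonami's lemma [20] gives $\mathbb EY^4\le81(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $|Y|\ge\sigma'/2$ with probability at least $1/144$. By Markov's inequality, $M(L\xi)>1024$ with probability at most $1/1024$. By Hoeffding's inequality, $\|L\xi\|_\infty>32a$ with probability less than $1/1024$. Resample until the first event occurs and the other two do not, and return $v=L\xi/32$. ∎

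We maintain a form $M$, initially $\|Ah\|^2+\|h\|^2/m$. A *call* on $(E,g)$ applies Lem. C.1 and then adds $\sum p_ih_i^2$ to $M$. We make at most $C$ calls, so $M\le C$ on $\mathcal C$ and all bit lengths remain polynomial. Every returned vector $v$ lies in $\mathcal C^+$, and
$$M'(v)\le1\quad\text{for every version }M'\text{ of }M\text{ that precedes the call returning }v.\tag{7}$$

**Lemma C.2.** Let $\phi:\mathbb R^m\to\mathbb R^k$, with $k\le C$, be a homogeneous polynomial map of degree $\kappa\in\{1,2\}$. Let $E_1\supseteq\dots\supseteq E_k$ be subspaces, each of which may depend on earlier outputs. With $k$ calls, one finds $v_j\in E_j$ and forms $c_j$ of degree $\kappa$ such that
$$\phi(h)=\sum_jc_j(h)\,\phi(v_j),\qquad|c_j(h)|\le C\,M(h)^{\kappa/2}\qquad(h\in E_k).$$
Here $M$ is the form after the last of these calls.

*Proof.* Put $\phi_0=\phi$. At step $j$, let $g$ be the $j$-th coordinate of $\phi_{j-1}$. Call on $(E_j,g^{2/\kappa})$, obtaining $v_j$ and the updated form $M_j$. If $g(v_j)=0$, then $g$ vanishes on $E_j$ and we put $\gamma_j=0$. Otherwise put $\gamma_j=g/g(v_j)$. In both cases $|\gamma_j|\le CM_j^{\kappa/2}$ on $E_j$.

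Set $\phi_j=\phi_{j-1}-\gamma_j\,\phi_{j-1}(v_j)$. By induction, the first $j$ coordinates of $\phi_j$ vanish on $E_j$. Hence $\phi=\sum_j\gamma_j\,\phi_{j-1}(v_j)$ on $E_k$. Also,
$$\phi_{j-1}(v_j)=\phi(v_j)-\sum_{i<j}\gamma_i(v_j)\,\phi_{i-1}(v_i),$$
and $|\gamma_i(v_j)|\le C$ by (7). Recursive substitution proves the claim. ∎

### C.2 Coordinates Without Cancellation

**Lemma C.3.** With at most $C$ calls, one finds a finite set $S_0\subseteq\mathcal C^+$, a list $\phi$ of at most $C$ linear or quadratic forms, and a polynomial map $\Gamma$ of degree at most $2$ such that:

1. $q=\Gamma\circ\phi$, and $|\phi_j|\le C\,M^{\deg(\phi_j)/2}$ on $\mathbb R^m$ for the final form $M$;
2. $|P\circ\Gamma|_1\le C\,\|P\circ q\|_{S_0}$ for every polynomial $P$ of degree at most $d$.

*Proof.* *Orthogonal vectors.* Apply Lem. C.2 to $Q(\cdot)$ a total of $2r+1$ times. At each call use the subspace
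$$\{h:\ \ell(h)=0,\ Q(v,h)=0\text{ for all }v\text{ returned so far}\}.$$
Run $i$ returns $v_{i1},\dots,v_{ir}$. All these vectors lie in $\ker\ell$, and $Q$ vanishes on each pair returned by different calls. Let $E$ be the subspace and $M_1$ the form left at the end, and put $\omega_j=Q(v_{2r+1,j})$. The last run gives
$$Q(h)=\sum_jc_j(h)\,\omega_j,\qquad|c_j(h)|\le CM_1(h)\qquad(h\in E).\tag{8}$$
Apply the conclusion of each earlier run to $h=v_{2r+1,j}$ and use (7). For every $i\le2r+1$ and every $j$, we get
$$\omega_j\in\sum_l[-C,C]\,Q(v_{il}).\tag{9}$$

*Linear coordinates.* The space $E$ is the kernel of a linear map with at most $C$ coordinates. Apply Lem. C.2 to that map on $\mathbb R^m$, and let $M_2$ be the resulting form. We get vectors $b_j$ and linear forms $s_j$ with $|s_j|\le C\sqrt{M_2}$ such that
$$\pi h:=h-\sum_js_j(h)b_j\in E\quad\text{for all }h.$$
By (7) and the triangle inequality,
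$$M_1(\pi h)\le CM_2(h).\tag{10}$$
Next apply Lem. C.2 on $\mathbb R^m$ to $h\mapsto(Q(b_j,\pi h))_j$. This gives vectors $b'_k$ and linear forms $t_k$ with $|t_k|\le C\sqrt M$ and
$$Q(b_j,\pi h)=\sum_kt_k(h)\,Q(b_j,\pi b'_k).$$

Let $\phi$ consist of the forms $s_j$, $t_k$ and $c_j\circ\pi$. For real vectors $\bar s,\bar t,\bar c$, write $b=\sum\bar s_jb_j$ and $b'=\sum\bar t_k\pi b'_k$, and define
$$\Gamma(\bar s,\bar t,\bar c)=q(b)+2Q(b,b')+\sum_j\bar c_j\omega_j.$$
Since $\ell$ vanishes on $E$, expanding $q$ at $h=\sum s_j(h)b_j+\pi h$ gives $q=\Gamma\circ\phi$. With (8) and (10), this proves claim 1.

*Realizing arbitrary coordinates.* Let all entries of $\bar s,\bar t,\bar c$ lie in $[-1,1]$, and put $g=b+b'$. By (7), $|s_j(b'_k)|\le C$, so $g$ is a combination of returned vectors with coefficients bounded by $C$. By (7) and (10), $M_1(b')\le C$. Since $b'\in E$, equation (8) shows that
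$$\omega:=\Gamma(\bar s,\bar t,\bar c)-q(g)=\sum_j\big(\bar c_j-c_j(b')\big)\,\omega_j$$
has bounded coefficients.

By (9), for each $i$ we can write $\omega=\sum_l\beta_{il}Q(v_{il})$ with $|\beta_{il}|\le C$. Extend $\ell$ linearly and $Q$ bilinearly over $\mathbb C$, and put $u_i=\sum_l\sqrt{\beta_{il}}\,v_{il}\in\mathbb C^m$. Then
$$\ell(u_i)=0,\qquad Q(u_i)=\omega,\qquad Q(u_i,u_{i'})=0\quad(i\ne i').$$
The condition $\sum_i\theta_iQ(g,u_i)=0$ consists of $2r$ real linear equations in $\theta\in\mathbb R^{2r+1}$, so it has a solution with $\|\theta\|=1$. For $u=\sum\theta_iu_i$ we obtain
$$q(g+u)=q(g)+\omega=\Gamma(\bar s,\bar t,\bar c).\tag{11}$$

*Bounding coefficients.* Let $h_1,\dots,h_J$ be all returned vectors, so that $J\le C$. Put
$$S_0=\Big\{\sum_j\tau_jh_j:\ \tau_j\in\tfrac1{2dJ}\{0,1,\dots,2d\}\Big\}.$$
By convexity, $S_0\subseteq\mathcal C^+$. The polynomial $\tau\mapsto P(q(\sum\tau_jh_j))$ has degree at most $2d$. By interpolation on this grid, its coefficients are at most $C\|P\circ q\|_{S_0}$ in absolute value. By (11), every value of $P\circ\Gamma$ on the unit cube is a value of this polynomial at a complex point of norm at most $C$. Claim 2 follows from (T4). ∎

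Complex vectors occur only in this analysis. All points computed by the algorithm are rational.

### C.3 Rounding Several Forms at Once

**Lemma C.4.** Let $M$ be a positive definite quadratic form. Let $\phi_1=M,\phi_2,\dots,\phi_s$ be rational linear or quadratic forms with $|\phi_j|\le M^{\deg(\phi_j)/2}$. For fixed $s$ and $\delta>0$, one can compute in expected polynomial time a finite set $S_1\subseteq4aB$ with the following property. For every $h^*\in B$ with $M(h^*)\le1$, some $h\in S_1$ satisfies $\|\phi(h)-\phi(h^*)\|\le\delta$.

*Proof.* Write $M(h)=\|Lh\|^2$ and $z=Lh$. As functions of $z$, the $\phi_j$ extend to linear or quadratic forms of operator norm at most $1$. Choose a rational $\rho\in(0,1)$ with $\sqrt{44s\rho}+\rho/4\le\delta$.

Consider the convex body
$$\mathcal M=\{(\mu,\Sigma):\ \Sigma\succeq\mu\mu^T,\ \Sigma_{ii}\le1\text{ for all }i\}.$$
Each of its points gives the first two moments of the random vector $h=\mu+L'\xi$, where $L'L'^T=\Sigma-\mu\mu^T$. For a target $\tau$ and a center $c$, define the affine map
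$$\Theta(\mu,\Sigma)=\big(\mathbb E(z-c)(z-c)^T,\ \mathbb E\phi(h)-\tau\big).$$

*The search tree.* Fix a finite rational $\rho/4$-net in $[-1,1]^s$. For every $\tau$ in it, explore a tree of centers, with root $c=0$, to depth $144/\rho^2$.

At each node, find a point of $\mathcal M$ whose image $\hat\Theta$ is within $\rho^2/100$ of the minimum-norm point $\Theta^\circ$ of $\Theta(\mathcal M)$. This is possible by (T2), because $\|\hat\Theta-\Theta^\circ\|^2\le\|\hat\Theta\|^2-\|\Theta^\circ\|^2$. Let $Y$ be the matrix component of $\hat\Theta$.

If $\|\hat\Theta\|\le\rho$, the node is *accepted*. Otherwise write $Y=\sum l_il_i^T$ by (T3), and rescale each nonzero $l_i$ to a rational $u_i$ with $\frac12\le\|u_i\|\le1$. The children are the centers $c\pm\frac\rho{12}u_i$. The depth is constant, so the number of nodes and all bit lengths are polynomial.

*Accepted nodes.* At an accepted node, $\mathbb E\|z\|^2\le2$. The covariance of $z$ is dominated by $Y$, so its Frobenius norm is at most $\rho$. A linear $\phi_j$ therefore has variance at most $\rho$.

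For a quadratic $\phi_j=z^TRz$, write $z=\bar z+J\xi$. Its variance is at most
$$4\|J^TR\bar z\|^2+2\|J^TRJ\|^2\le8\rho+2\rho^2.$$
Thus $\mathbb E\|\phi(h)-\tau\|^2\le11s\rho$. By the inequalities of Markov and Hoeffding, with probability at least $\frac12$,
$$\|\phi(h)-\tau\|^2\le44s\rho\quad\text{and}\quad\|h\|_\infty\le1+3a.$$
Resample until both hold, and add $h$ to $S_1$.

*Reaching an accepted node.* Given $h^*$, take $\tau$ within $\rho/4$ of $\phi(h^*)$. It suffices to show that its tree has an accepted node. At the root, $\zeta=Lh^*-c$ has norm at most $1$.

Consider any unaccepted node with $\|\zeta\|\le1$. The point $\Theta^*=(\zeta\zeta^T,\phi(h^*)-\tau)$ belongs to $\Theta(\mathcal M)$. Hence $\langle\Theta^\circ,\Theta^*\rangle\ge\|\Theta^\circ\|^2$, and each of $\Theta^*,\Theta^\circ,\hat\Theta$ has norm at most $2$. It follows that
$$\zeta^TY\zeta\ \ge\ \|\hat\Theta\|^2-\tfrac{6}{100}\rho^2-\tfrac\rho4\|\hat\Theta\|\ \ge\ \rho^2/2.$$
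Moreover $\|c\|\le2$ and $\mathbb E\|z\|^2\le3$, so $\mathrm{tr}\,Y\le16$. Some nonzero $l_i$ therefore satisfies $\langle l_i,\zeta\rangle^2\ge\rho^2\|l_i\|^2/32$, which gives $|\langle u_i,\zeta\rangle|\ge\rho/12$. One of the two corresponding children decreases $\|\zeta\|^2$ by at least $\rho^2/144$. This can happen at most $144/\rho^2$ times. ∎

**Proof of Prop. 4.2(a).** Apply Lem. C.3, and add $M$ and $\|Ah\|^2$ to the list $\phi$. Rescale $M$ and the listed forms by constants, so that $M\le1$ on $\mathcal C$ and the hypotheses of Lem. C.4 hold. Apply that lemma.

For $h^*\in\mathcal C$, it gives $h\in S_1$ with $\|Ah\|^2\le1+C\delta$. Moreover, for every $P$ of degree at most $d$,
$$|P(q(h))-P(q(h^*))|\le C\delta\,|P\circ\Gamma|_1\le C\delta\,\|P\circ q\|_{S_0}.$$
Choose $\delta$ so that $C\delta\le\eta$. Then $h\in\mathcal C^+$, and $S_T=e_0+4\big(S_0\cup(S_1\cap\mathcal C^+)\big)$ is the required cover. ∎

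## D Covers for Independent Rows

**Proof of Prop. 4.2(b).** Assume that $K_T$ is nonempty, so that $Z(K_T)=\prod_iR_i(T)$. Write $\|P\|=\|P\circ G\|_{K_T}$, and let $J$ be a positive integer.

*Discretizing a row.* Every point of $R_i(T)$ is a convex combination of at most $d+2$ vertices. Let $R'_i$ be the set of such combinations whose weights are multiples of $1/J$. It has polynomial size.

Fix the other rows within their polytopes. Then $P\circ G$ is a polynomial of degree at most $2d$ in the weights, bounded by $\|P\|$ on their simplex. By equivalence of norms, it is $C\|P\|$-Lipschitz there. Rounding a row into $R'_i$ thus changes $P\circ G$ by at most $C\|P\|/J$.

*Merging rows.* Maintain a list of choices for the first $i$ rows. Obtain the next list by appending every element of $R'_{i+1}$ to every choice, and then prune it as follows.

Map each choice to the vector of all monomials of degree at most $d$ in its partial Gram matrix. These vectors have at most $C$ coordinates. By exhaustive search, select among them a basis of their span that has maximum volume. By Cramer's rule, every listed vector has coordinates in $[-1,1]$ in this basis. Keep one choice from each occupied grid cell of side $1/J$. At most $(2J+1)^C$ choices remain.

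Fix any completion by the remaining rows. Then $P\circ G$ is a linear function of the monomial vector. It is bounded by $\|P\|$ on the basis vectors, since these come from actual choices of rows. Replacing a choice by the representative of its cell therefore changes $P\circ G$ by at most $C\|P\|/J$.

Starting from any world in $K_T$, alternately round the next row and replace the current prefix by its representative. Neither operation depends on $P$. We reach an element of the final list with total error at most $Cn\|P\|/J$.

Take $J\ge2Cn/\eta$, and let $S_T\subseteq K_T$ consist of preimages of the final datasets, found by linear programming. The error is at most $\frac\eta2\|P\|$. This implies $\|P\|\le2\|P\circ G\|_{S_T}$, so $S_T$ is an $\eta$-cover. The bound on $\Delta_T$ follows from (2). ∎

## E Proof of the Main Theorem

**Proof of Thm. 4.3.** *One round.* Let $S'=\bigcup_TS_T$ be the set in step 2 before rounding, and let $e^*\in B$. Take $T$ and $e$ from Prop. 3.1, and take $e'\in S_T$ for $e$ from Def. 4.1. These choices do not depend on $j$. Fix $j$, and write $f=f_j$, $F=F_{j,T}$ and $\sigma=\|f\|_{S'}$.

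We have $\|F\|_{S_T}\le\Lambda\sigma$, so the cover property gives $\|F\|_{K_T}\le2\Lambda\sigma$. Applied to $F$ and $\Delta_T$, it also gives
$$|f(e)-f(e')|=\frac{\big|F(e)-F(e')+f(e')\big(\Delta_T(e')-\Delta_T(e)\big)\big|}{\Delta_T(e)}\le4\eta\Lambda\sigma.$$
Hence $|f(e^*)-f(e')|\le6\eta\Lambda\sigma+\eta\|f\|_B$. Since $e^*$ is arbitrary and $\eta\Lambda\le1/20$, this implies $\|f\|_B\le2\sigma$. The error is therefore at most $8\eta\Lambda\sigma$.

By (T4), $|f\det H|_1\le2^{\mathrm{poly}(N)}\|f\|_B$. Since $\det H\ge(n\lambda)^d$, the function $f$ is $2^{\mathrm{poly}(N)}\|f\|_B$-Lipschitz on $\alpha B$. The polynomial here does not depend on $x_j$. We can thus fix one $p=\mathrm{poly}(N)+\lceil\log_2(1/\eta)\rceil$ for all rounds such that rounding changes $f$ by at most $\eta\|f\|_B\le2\eta\sigma$.

The rounded set $S$ lies in $\alpha B$ and satisfies $\|f\|_S\ge\sigma/2$. Consequently, for every $e^*\in B$ there is $e''\in S$ with
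$$|f_j(e^*)-f_j(e'')|\le20\eta\Lambda\|f_j\|_S=\delta\|f_j\|_S\quad\text{for all }j.\tag{12}$$

*Running time.* The precision $p$ is the same in all rounds, so the bit lengths of all $u_j$ and $x_j$ are bounded by one polynomial. The Gram determinant of $u_1,\dots,u_k$ therefore lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

The numbers $f_j(e)$ are the coordinates of $w(e)-w(0)$ in the current basis. Step 3 thus preserves independence and occurs at most $d$ times. Step 4 multiplies the Gram determinant by more than $4$. Hence there are polynomially many rounds.

In case (a), $\eta$ depends only on $d$ and $\varepsilon$. In case (b), $1/\eta$ is polynomial in $n$ and $1/\varepsilon$. Props. 3.1 and 4.2 give the stated running times.

*Soundness and tightness.* On entering step 5, we have $\|f_j\|_S\le2$ for $j\le k$ and $\|f_j\|_S=0$ for $j>k$. By (12), after pruning, every $e^*\in B$ has a point of $S$ whose first $k$ coordinates differ from its own by at most $3\delta=\varepsilon/d$. The remaining coordinates agree. Thus $W_1\subseteq w(S)+\mathcal Z$.

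The set $w(S)-w(S)$ contains $0$ and all $\pm u_j$, so $\mathcal Z\subseteq\varepsilon\,\mathrm{conv}(w(S)-w(S))$. Counting grid cells gives $|S|\le C\varepsilon^{-d}$.

Finally, (12) gives $\|f_j\|_B\le3$ for $j\le k$, and $f_j=0$ on $B$ for $j>k$. The single zonotope is therefore sound. Its interval at $x$ has length $6\sum_j|x^Tu_j|\le6d\,|V_\alpha(x)|$. ∎

## F Proofs of the Lower Bounds

**Proof of Prop. 2.2.** Let $k\ge2$ be a power of two, and let $\mathsf H$ be a $k\times k$ Hadamard matrix. Use $m=2k$ symbols $(e,e')$, the rows $(x_i,y_i)=(e_i/k,\ k(\mathsf He')_i)$, and $\lambda=1/k$. Then
$$w=\frac{e^T\mathsf He'}{1+\|e\|^2/k^2},$$
so $|w|\le\alpha^2k^{3/2}$ on $\alpha B$.

In ZORRO's closed form [1, App. I], the real and data-dependent parts of the weight are zero. The threshold on $\lambda$ is $1/k^2$, so no splitting occurs. Linearization treats the $k^2$ monomials of $e^T\mathsf He'$ as independent symbols, and the fixed point equation for the radius $R$ is $(1-1/k)R=k^2$. Thus (1) at $x=1$ requires $k^2\le3\alpha^2k^{3/2}$. ∎

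**Proof of Thm. 5.1.** A unique game is a distribution on edges $(u,v,\pi)$ of a bipartite graph, where $\pi$ permutes a finite alphabet. Its value is the maximum, over labelings, of the probability that $\pi$ maps the label of $u$ to the label of $v$. We use three published results.

- For every $s>0$, over some fixed alphabet, it is NP-hard to distinguish value at least $1/3$ from value at most $s$ [21, 22].
- The $k$-fold parallel repetition of a unique game of value at most $s$ has value at most $(4s)^{k/4}$ [23, Cor. 1.3].
- There is an absolute constant $c$ such that, for $p\ge1$, every vector $\beta$ splits as $\beta'+\beta''$ with $\|\beta'\|_1+\sqrt p\,\|\beta''\|_2\le c\,\|\langle\beta,\xi\rangle\|_{L^{2p}}$ [24].

Fix an integer $b$ with $b^\gamma>9$, and take $s=1/(4b^4)$. Given a game of size $n_0$, repeat it $k$ times, where $k$ is least with $p:=b^k\ge(\log n_0)^2$. The repeated game has value at least $3^{-k}$ in the yes case and at most $1/p$ in the no case. Its alphabet has size $R=2^{O(k)}$.

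*A quadratic problem.* Let $\Omega$ be a $2p$-wise independent multiset in $\{\pm1\}^R$, obtained from polynomials of degree less than $2p$ over a binary field with between $R$ and $2R$ elements. Use a symbol $e_{u,\sigma}$ for each left vertex $u$ and each $\sigma\in\Omega$. Then $m\ge p$ and $\ln m=O(p\log p)$. Define
$$\beta_u=\mathbb E_{\sigma\in\Omega}[e_{u,\sigma}\sigma],\qquad(\Pi e)_{u,\sigma}=\langle\beta_u,\sigma\rangle,\qquad e^T\mathsf Qe=\mathbb E_v\big\|\mathbb E_{(u,\pi)\mid v}\,\pi\beta_u\big\|^2.$$
The map $\Pi$ is an orthogonal projection and preserves each $\beta_u$. Bessel's inequality gives $0\le e^T\mathsf Qe\le\|e\|_\infty^2$. Let $\mathrm{OPT}$ be the maximum of $e^T\mathsf Qe$ over $e\in B$ with $e=\Pi e$.

In the yes case, take $\beta_u$ to be the unit vector of the label of $u$. Jensen's inequality gives $\mathrm{OPT}\ge9^{-k}$.

In the no case, let $e=\Pi e\in B$. By $2p$-wise independence, $\|\langle\beta_u,\xi\rangle\|_{L^{2p}}\le1$. Split each $\beta_u$ as above. The form is at most $c^2/p$ on $(\beta''_u)$. On $(\beta'_u)$ it is at most
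$$c\,\mathbb E_v\big\|\mathbb E_{(u,\pi)\mid v}\,\pi|\beta'_u|\big\|_\infty\le c^2/p.$$
For the last inequality, label each $u$ randomly with probabilities at least $|\beta'_u|/c$, and give each $v$ its best label. The square root of the form is a seminorm, so $\mathrm{OPT}\le4c^2/p$.

*The dataset.* For each $i\le m$, use the two rows $(e_i/m,\ m(\mathsf Qe)_i)$ and $(m(e-\Pi e)_i,\ 0)$. With $n\lambda=1$,
$$w(e)=\frac{e^T\mathsf Qe}{1+\|e\|^2/m^2+m^2\|e-\Pi e\|^2}\ \ge0.$$
In the yes case, $\max\hat V(1)\ge9^{-k}/2$.

In the no case, let $e\in\alpha B$. If $\|e-\Pi e\|\ge1$, then $w(e)\le\alpha^2/m^2$. Otherwise $\Pi e\in2\alpha B$, and $w(e)\le4\alpha^2\,\mathrm{OPT}$. Hence
$$\max\hat V(1)=O(\alpha^2/p)=O(p^{-\gamma})=o(9^{-k}).$$
The interval distinguishes the two cases for large $n_0$, and the reduction takes time $2^{\mathrm{polylog}\,n_0}$. ∎

**Proof of Thm. 5.2.** We reduce from Partition, which asks whether positive integers $c_1,\dots,c_k$ have a signed sum equal to zero. Put $\sigma=1+\sum c_j$, $t=1/(2\sigma(k+2))$, $d=k+1$ and $n\lambda=t^2$.

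We describe the feature rows as linear forms in $v=(v_0,\dots,v_k)$. The rows
$$v_j-e_jv_0,\qquad e_jv_j-v_0\qquad(1\le j\le k),\qquad\text{and}\qquad\sum_jc_jv_j$$
have label $0$, and the row $tv_0$ has label $1$. The prediction at the first unit vector is
$$w_0(e)=t\,(H(e)^{-1})_{00}=\frac t{\min\{v^TH(e)v:\ v_0=1\}}.$$

If $e\in\{\pm1\}^k$ solves Partition, then $v=(1,e)$ shows that $w_0(e)\ge1/(t(k+2))=2\sigma$.

Conversely, suppose that for some real $e$ and some $v$ with $v_0=1$, all rows with label $0$ are smaller than $1/\sigma$ in absolute value. Then $|v_j^2-1|<(|v_j|+1)/\sigma$, so $\big||v_j|-1\big|<1/\sigma$. It follows that $|\sum_jc_j\,\mathrm{sign}(v_j)|<1$, and these signs solve Partition.

Thus, if there is no solution, $0\le w_0(e)\le t\sigma^2$ on all of $\mathbb R^m$. Any interval satisfying (1) then has upper endpoint at most $2t\sigma^2<2\sigma$, so it decides the instance. ∎
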